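\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\amb}{\mathfrak{a}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Optimal scaling of the observation radius with precision\\
in Hamiltonian learning of Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a classical graphical model, the interactions at a vertex are determined
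exactly by the marginal on that vertex and its neighbors. We determine how large
a neighborhood is needed for bosonic Gaussian states. For quadratic Hamiltonians
on a known graph, with norm bounded by a fixed constant, the radius of the ball
that must be observed to learn the terms at its center to precision $\eps$ lies
between $\frac14-o(1)$ and $\frac12+o(1)$ times $\log(1/\eps)/\log\log(1/\eps)$.
The radius in the local inversion technique of Fanizza, Rouz\'e and Stilck
Fran\c{c}a therefore has the optimal order for any learner confined to one ball.
The lower bound holds for arbitrary measurements on any number of copies: we
construct two chains whose Gibbs states have exactly the same marginal up to
distance $l$ from an endpoint, while their terms at that endpoint differ by
$e^{-4l\log l-O(l)}$. The construction also gives lower bounds for qubit chains
and for detecting an edge from one ball. The upper bound holds on every graph,
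with no assumption on the condition number or the squeezing. For bounded degree
it is attained, without a guarantee on running time, by heterodyne measurements
on $\eps^{-2-o(1)}$ copies. It is not attained by the logarithm of the observed
marginal, which needs radius $\Omega(\log(1/\eps))$. The main technical step is a
local uniqueness argument for the logarithm of a sparse matrix exponential, with
superexponentially small error.
\end{abstract}

\section{Introduction}

Hamiltonian learning asks for the interactions of a quantum system given copies
of its Gibbs state. For spin systems there are now efficient algorithms at every
fixed temperature~\cite{AAKS,HKT,BLMT,CAN,Ber}. For bosonic Gaussian states the
problem was introduced by Fanizza, Rouz\'e and Stilck Fran\c{c}a~\cite{FRS}, who
learn a sparse quadratic Hamiltonian and its graph from logarithmically many
copies in the number of modes. The sample complexity of the related problem of
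Gaussian tomography has since been settled in several measurement
models~\cite{CFG,CMMP}.

This work concerns a different resource: the size of the region that has to be
observed in order to learn one term. Classically, conditional independence makes
the nearest neighbors sufficient at every precision. Quantum Gibbs states lack
this property, and the algorithms with worst-case guarantees use neighborhoods
that grow as the target error $\eps$ decreases. For qubit Hamiltonians of bounded
degree at inverse temperature $\beta$, Chen, Anshu and Nguyen~\cite{CAN} showed
that the marginal on a ball of radius $O(\beta^4+(\beta+1)\log(1/\eps))$
determines the central terms to precision $\eps$. The local inversion technique
of~\cite{FRS} inverts blocks of a shifted covariance matrix on balls of the
smaller radius $(1+o(1))L_\eps$, where
\[
L_\eps:=\frac{\log(1/\eps)}{\log\log(1/\eps)} .
\]
However, that algorithm then assembles the inverses from all balls and takes a
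global matrix logarithm, so its estimate of one term uses data from outside the
ball around that term.

Two questions follow. Does a single ball of radius $O(L_\eps)$ contain enough
information? And does the radius have to grow at all? The failure of conditional
independence does not answer the second question. Indeed, stationarity of the
Gibbs state gives exact linear equations on a finite region, which generically
fix the Hamiltonian there up to a scalar~\cite{BAL}. Moreover, the radius $L_\eps$
enters~\cite{FRS} through the truncation of a Taylor series, so it might have been
a feature of that method alone.

We answer both questions. For Hamiltonians of bounded norm, the optimal radius is
between $(\frac14-o(1))L_\eps$ and $(\frac12+o(1))L_\eps$. The lower bound comes
from pairs of Gibbs states with \emph{identical} marginals, so it cannot be
overcome with more copies or better measurements. It extends to qubit chains,
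where it shows that the dependence on $\eps$ of the radius in~\cite{CAN} is
optimal up to a factor $O(\log\log(1/\eps))$. We do not know of a published lower
bound on the radius that grows with the precision, nor of a published upper bound
$o(\log(1/\eps))$ for general Gaussian Hamiltonians.

Technically, the lower bound turns the freedom in the unobserved part of a chain
into a moment problem, whose solvability is governed by rational approximation of
the exponential. The upper bound needs more work. Local inversion determines the
exponential of the Hamiltonian near the center with superexponential accuracy,
but taking the logarithm of the marginal reduces this to exponential accuracy. We
show that the superexponential accuracy can be kept when the competing
Hamiltonians are both supported on the graph.

\section{Notations and Background}

We use the conventions of~\cite{FRS} and refer to~\cite{Ser} for continuous
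variable systems. The operator norm of a matrix is written $\|\cdot\|$, and
logarithms are natural. A system of $m$ modes has quadratures
$R=(X_1,P_1,\dots,X_m,P_m)^\intercal$ with $[R_j,R_k]=i\Omega_{jk}$. We write
$\sigma:=i\Omega$. This matrix is Hermitian, unitary and block diagonal with
respect to the modes.

A Hamiltonian is a real symmetric $2m\times2m$ matrix $H>0$. Its Gibbs state,
proportional to $e^{-R^\intercal HR}$, is Gaussian. The covariance matrix $V$ of
this state satisfies $2V-\sigma>0$, and the standard relation
$2\sigma V=\coth(H\sigma)$ can be written as
\begin{equation}\label{eq:M}
M:=(2V-\sigma)^{-1}=\tfrac12(e^{A}-I)\sigma,\qquad A:=2H\sigma .
\end{equation}
This identity is the starting point of local inversion in~\cite{FRS}. The marginal
on a set of modes is the Gaussian state whose covariance matrix is the
corresponding principal submatrix of $V$. Displacements do not change $V$, and we
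set them to zero except in Corollary~\ref{cor:samples}.

Our examples are passive. For a real symmetric $m\times m$ matrix $h>0$, the
choice $H=\frac12h\otimes I_2$ gives $R^\intercal HR=\sum_{ij}h_{ij}a_i^\dagger a_j$
up to a constant, and
\begin{equation}\label{eq:passive}
V=(\Gamma+\tfrac12I)\otimes I_2,\qquad \Gamma=(e^h-I)^{-1}.
\end{equation}
We call $h$ the hopping matrix. A marginal of such a state is described by the
corresponding principal submatrix of $\Gamma$.

\subsection{The observation radius}

Let $G$ be a graph on the modes. A matrix is \emph{supported on $G$} if its
$(i,j)$ block vanishes whenever $i$ and $j$ are distinct and not adjacent. Put
\[
\cS(G,\beta):=\{H>0:\ H\text{ is supported on }G,\ 2\|H\|\le\beta\}.
\]
The temperature is absorbed in $H$, so $\beta$ plays the role of an inverse
temperature. Fix a vertex $o$, let $B_l$ be the ball of radius $l$ around it, and
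let $\Pi_l$ be the projection onto the modes in $B_l$. The terms of $H$ that
involve $o$ are the entries of $H\Pi_0$. We will often use that a matrix supported
on $G$ maps $\ran\Pi_r$ into $\ran\Pi_{r+1}$.

\begin{defi}[Ambiguity and observation radius]
The ambiguity $\amb_l(\beta)$ is the supremum of $\|(H-H')\Pi_0\|$ over all finite
graphs $G$, vertices $o$, and pairs $H,H'\in\cS(G,\beta)$ whose Gibbs states have
the same marginal on $B_l$. The observation radius is
$l_*(\eps,\beta):=\min\{l:\amb_l(\beta)\le\eps\}$.
\end{defi}

If $\amb_l(\beta)\le\eps$, every Hamiltonian of the class that reproduces the
marginal is $\eps$-accurate at $o$. If $\amb_l(\beta)>2\eps$, then on some graph
every protocol with access only to $B_l$ has error larger than $\eps$ with
probability at least $1/2$ for one of two Hamiltonians. This includes collective
measurements on any number of copies.

\subsection{Relation to graphical models and to locality of thermal states}

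For a classical Gaussian vector with precision matrix $\Theta$ supported on $G$,
the row of $\Theta$ at $o$ is a row of the inverse of the covariance matrix
restricted to $B_1$. The classical ambiguity thus vanishes for $l\ge1$, a fact
that underlies algorithms such as~\cite{MVL}. Commuting quantum Hamiltonians
behave similarly; for instance, the hierarchy of~\cite{AFFS} converges for them at
a finite level.

The logarithm of a Gibbs marginal is known as the Hamiltonian of mean force.
Burke, Nakerst and Haque~\cite{BNH} found that its deviation from the true
Hamiltonian decays exponentially with the distance from the boundary. The
influence of distant terms on a marginal is studied under the name of locality of
temperature~\cite{KGKRE}. Superexponential estimates are known for a factorization
property of Gibbs states of spin chains~\cite{BCP}. Our question differs from
these in that the marginal may be processed in any way, and we ask what it
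determines about the Hamiltonian.

\section{Results}

Throughout, $\beta$ is fixed and the asymptotic notation refers to $l\to\infty$ or
$\eps\to0$. No constant depends on the number of modes.

\begin{thm}[Observation radius]\label{thm:main}
For every $\beta>0$ there are constants $C,l_0$ such that, for $l\ge l_0$,
\begin{equation}\label{eq:main}
e^{-4l\log l-Cl}\ \le\ \amb_l(\beta)\ \le\ e^{-2l\log l+Cl\sqrt{\log l}} .
\end{equation}
Consequently,
\[
\left(\tfrac14-o(1)\right)L_\eps\ \le\ l_*(\eps,\beta)\ \le\
\left(\tfrac12+o(1)\right)L_\eps .
\]
\end{thm}

The lower bound already holds for the simplest model, as we show in
Sec.~\ref{sec:lower}.

\begin{thm}[Chains with identical marginals (informal)]
Consider the uniform hopping chain on $m\ge10(l+1)$ sites at a fixed inverse
temperature $b$, with $l$ large. Let $|b'-b|\le(c/l)^{4l}$, where $c=c(b)>0$. One
can change the terms that do not touch the first $l+1$ sites so that the new chain
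at inverse temperature $b'$ has exactly the same marginal on those sites. The new
hopping matrix has the same spectrum, and its couplings are within a factor two of
the original ones.
\end{thm}

\paragraph{Proof sketch:}
A chain is encoded by its spectral measure $\mu$ at the first site. The terms that
touch the window depend on the moments of $\mu$ up to order $2l+2$. The marginal
then depends on the moments of $f\mu$ up to order $2l$, where $f$ is the Bose
function. We reweight $\mu$ so as to keep both lists of moments while changing the
temperature in $f$. By duality, the only obstruction is a function $p+qf$ that is
very small, with $p,q$ polynomials of degree about $2l$. Such a function has about
$4l$ free parameters, and we show that its relative size is at least $(c/l)^{4l}$.

\medskip
The same proof works for fermions. By the Jordan--Wigner transformation, radius
$(\frac14-o(1))L_\eps$ is then necessary for nearest-neighbor qubit chains at every
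fixed positive temperature (Corollary~\ref{cor:qubits}). Combining two chains gives
a lower bound for graph learning: two modes can interact directly with strength
$\kappa$ while the state is exactly that of two uncoupled chains up to distance
$(\frac14-o(1))L_\kappa$ (Corollary~\ref{cor:graph}).

The upper bound is stable under errors in the marginal. This gives the following
protocol, proved in Sec.~\ref{sec:upper}.

\begin{thm}[Learning from one ball (informal)]
Let $H\in\cS(G,\beta)$, where $G$ is known and has bounded degree. Heterodyne
measurements on the ball of radius $(\frac12+o(1))L_\eps$ around $o$, performed on
$\eps^{-2-o(1)}\log(1/\delta)$ copies, determine $H\Pi_0$ to precision $\eps$ with
probability at least $1-\delta$. No bound on the condition number, the squeezing
or the displacement is needed. We do not bound the postprocessing time.
\end{thm}

\paragraph{Proof sketch:}
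Let $H,H'$ have the same marginal and put $D=A-A'$. We first sharpen the analysis
of local inversion to show that $e^A-e^{A'}$ has size about $l^{-2l}$ near $o$. By
Duhamel's formula, the local matrix elements of $e^{sA}De^{-tA'}$ are then almost
periodic under $(s,t)\mapsto(s+1,t+1)$, with almost zero mean over a period. We
expand them in a Fourier series; the nonzero frequencies correspond to the other
branches of the logarithm. Because $A$ and $A'$ have real spectrum, each Fourier
coefficient decays exponentially along a half-line, and the maximum principle
forces it to be small. Applying this repeatedly removes all frequencies, starting
with the highest. The argument works unless $D$ grows by a factor of almost $l^2$
with each step away from $o$. Since $D$ is bounded, such growth also forces $D$ to
be as small as $l^{-(2-o(1))l}$ at $o$.

\medskip
Two further results, proved in Sec.~\ref{sec:further}, complement these bounds.
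First, suppose that a hopping matrix with spectrum in a fixed positive interval is
known on the ball and only the temperature is to be found. Then the constant
$\frac14$ is sharp (Proposition~\ref{prop:thermo}). Second, for the uniform chain
the Hamiltonian of mean force has error at least $e^{-O(l)}$ at $o$
(Proposition~\ref{prop:plugin}). The plug-in estimator on one ball therefore needs
radius $\Omega(\log(1/\eps))$, even with exact data.

\subsection{Comments and future directions}

The lower bounds concern learners that see one ball. They do not restrict an
algorithm that combines marginals from the whole graph, since the expectation
values of all Hamiltonian terms determine a Gibbs state by the maximum entropy
principle (see~\cite{AAKS}). Our constants depend on $\beta$, and we make no claim
about the regime in which $\beta$ grows with $l$. The following questions remain.

\begin{itemize}
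\item We do not determine the leading constant of $l_*$ within
$[\frac14,\frac12]$. The exponent $2$ is tight for local inversion itself
(Remark~\ref{rem:tight}), so it cannot be improved by a better analysis of that
step.
\item Our estimator searches for any Hamiltonian consistent with the data. It would
be useful to have an efficient one with the same radius.
\item For interacting qubits, a factor $\log\log(1/\eps)$ separates
Corollary~\ref{cor:qubits} from the upper bound of~\cite{CAN}. Our upper bound uses
that the generator $A$ is bounded, and it does not apply to those systems.
\end{itemize}

\section{Methods}

Below, $c$ and $C$ are positive constants that may change from line to line. They
depend only on the fixed parameters of the statement being proved.

\subsection{Chains with identical marginals}\label{sec:lower}

The tools in this section are classical: the correspondence between Jacobi
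matrices and measures~\cite{Sze}, the duality for moment problems with bounded
density~\cite{KN}, and Hermite's device of differentiating away a polynomial.

On the sites $0,\dots,m-1$, let $J$ be the symmetric tridiagonal matrix with
\begin{equation}\label{eq:J}
J_{ii}=2,\qquad J_{i,i+1}=\tfrac12 .
\end{equation}
Let $\mu$ be the spectral measure of $J-2I$ in the basis vector $e_0$. It has $m$
atoms, all in $(-1,1)$. Its orthonormal polynomials are the Chebyshev polynomials
$U_0,\dots,U_{m-1}$, since $xU_k=\frac12(U_{k+1}+U_{k-1})$. For a function on
$[-1,1]$ we write $\|\cdot\|_\infty$ for the supremum norm.

\begin{lem}\label{lem:hermite}
For every $b>0$ there are $c,n_0>0$ such that the following holds. If $n\ge n_0$,
$m\ge5n$, $\omega\in[b/2,2b]$, and $P,Q$ are polynomials of degree at most $n$, then
\[
\|Pe^{\omega x}+Q\|_{L^1(\mu)}\ge(c/n)^{2n}\,(\|P\|_\infty+\|Q\|_\infty).
\]
\end{lem}

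The proof is in Appendix~\ref{app:hermite}.

\begin{thm}\label{thm:twins}
Fix $b>0$ and a sign $\varsigma\in\{-1,+1\}$. There are $c,l_0>0$ such that, for
$l\ge l_0$, $m\ge10(l+1)$ and $|b'-b|\le(c/l)^{4l}$, there is a real symmetric
tridiagonal $m\times m$ matrix $J'$ with these properties:
\begin{enumerate}
\item[(i)] $J'$ has the same spectrum as $J$, and $\frac14\le J'_{i,i+1}\le1$ for all $i$;
\item[(ii)] $J'_{ij}=J_{ij}$ whenever $\min(i,j)\le l$;
\item[(iii)] $\big[(e^{b'J'}+\varsigma I)^{-1}\big]_{ij}
=\big[(e^{bJ}+\varsigma I)^{-1}\big]_{ij}$ for all $i,j\le l$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $n=2l+2$ and
\[
f(x)=\frac1{e^{b(2+x)}+\varsigma},\qquad g(x)=\frac1{e^{b'(2+x)}+\varsigma}.
\]
For large $l$ we have $b'\in[b/2,2b]$. Hence $g\ge c$ and $|f-g|\le C|b-b'|$ on
$[-1,1]$. For real polynomials $p,q$ of degree at most $n$, write
$p+qg=g\cdot(Pe^{b'x}+Q)$ with $P=e^{2b'}p$ and $Q=q+\varsigma p$. Since
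$\|q\|_\infty\le\|P\|_\infty+\|Q\|_\infty$, Lemma~\ref{lem:hermite} gives
\[
\left|\int q(f-g)\,d\mu\right|\le C|b-b'|\,\|q\|_\infty
\le|b-b'|\,(Cn)^{2n}\,\|p+qg\|_{L^1(\mu)}\le\tfrac12\|p+qg\|_{L^1(\mu)} ,
\]
provided the constant $c$ in the statement is small enough. Thus
$p+qg\mapsto\int q(f-g)\,d\mu$ is a well-defined functional of norm at most
$\frac12$ on a subspace of $L^1(\mu)$. By the Hahn--Banach theorem it is given by
integration against a real function $\chi$ with $|\chi|\le\frac12$. The measure
$\mu'=(1+\chi)\mu$ has the same atoms as $\mu$ and satisfies
\begin{equation}\label{eq:moments}
\int p\,d\mu'=\int p\,d\mu,\qquad \int qg\,d\mu'=\int qf\,d\mu
\qquad(\deg p,\deg q\le 2l+2).
\end{equation}
In particular, it is a probability measure.

Let $p_0,\dots,p_{m-1}$ be the orthonormal polynomials of $\mu'$, with positive
leading coefficients. Define $J'$ as the matrix of multiplication by $2+x$ in this
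basis of $L^2(\mu')$. It is tridiagonal and has the same spectrum as $J$. We have
$(J'_{k,k+1})^2=\gamma_{k+1}/\gamma_k$, where $\gamma_k$ is the least squared
$L^2(\mu')$ norm of a monic polynomial of degree $k$. Since
$\frac12\mu\le\mu'\le\frac32\mu$, this ratio is within a factor $3$ of its value
$\frac14$ for $\mu$. This proves (i).

The first identity in~\eqref{eq:moments} gives $p_k=U_k$ for $k\le l+1$. Applied to
$(2+x)U_iU_j$ with $i\le l$ and $j\le l+1$, it then gives (ii). The second identity
with $q=U_iU_j$ is (iii).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take $\varsigma=-1$, $b=\beta/4$ and $b'=b+(c/l)^{4l}$. Let $G$ be the path, $o=0$,
and let $H,H'$ have hopping matrices $bJ$ and $b'J'$. The spectra of $J$ and $J'$
lie in $(1,3)$, so $H,H'\in\cS(G,\beta)$ for large $l$. By~\eqref{eq:passive} and
(iii), their marginals on $B_l$ coincide. Their diagonal blocks at $o$ are $bI_2$
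and $b'I_2$, so $\amb_l(\beta)\ge(c/l)^{4l}$.
\end{proof}

The example can be placed in any graph that contains a geodesic with $10(l+1)$
vertices starting at $o$, by leaving the other modes uncoupled. This includes a
bulk vertex of a large lattice in any dimension.

\begin{cor}[Qubit chains]\label{cor:qubits}
Fix any inverse temperature $b>0$, known to the learner. To learn the field on the
first site of a nearest-neighbor qubit chain with bounded coefficients to precision
$\eps$, with success probability greater than $1/2$, from the marginal on $B_l$,
one needs $l\ge(\frac14-o(1))L_\eps$.
\end{cor}

\begin{proof}
With Pauli matrices $\mathsf X,\mathsf Y,\mathsf Z$, put
\[
\mathsf H_J=\tfrac12\sum_iJ_{ii}(I-\mathsf Z_i)
+\tfrac12\sum_iJ_{i,i+1}(\mathsf X_i\mathsf X_{i+1}+\mathsf Y_i\mathsf Y_{i+1}).
\]
The Jordan--Wigner transformation maps $\mathsf H_J$ to $\sum_{ij}J_{ij}c_i^\dagger c_j$,
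whose Gibbs state has two-point matrix $(e^{bJ}+I)^{-1}$. Operators on the first
$l+1$ qubits are polynomials in $c_i,c_i^\dagger$ with $i\le l$. By Wick's theorem,
their expectations depend only on the leading $(l+1)\times(l+1)$ block of that
matrix. Theorem~\ref{thm:twins} with $\varsigma=+1$ therefore shows that
$\mathsf H_J$ and $(b'/b)\mathsf H_{J'}$ have the same marginal on $B_l$ at inverse
temperature $b$. Their coefficients of $\mathsf Z_0$ differ by $|b'-b|/b$, which can
be taken equal to $(c/l)^{4l}/b$.
\end{proof}

\begin{cor}[An undetectable edge]\label{cor:graph}
Fix $\beta>0$. For large $l$ and every $0<\kappa\le(c/l)^{4l}$, there are two passive
Hamiltonians $H,H'$ on the same modes, with $2\|H\|,2\|H'\|\le\beta$, and two modes
$o,o'$, such that:
\begin{enumerate}
\item[(i)] both interaction graphs have degree at most $5$, and every nonzero
off-diagonal entry has modulus at least $\kappa$;
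\item[(ii)] $\{o,o'\}$ is an edge for $H'$ and not for $H$;
\item[(iii)] the Gibbs states agree on a set of modes that contains the balls of
radius $l$ around $o$ and $o'$ in both graphs.
\end{enumerate}
\end{cor}

\begin{proof}
Take $b=\beta/4$, $b'=b+8\kappa$, and $J'$ from Theorem~\ref{thm:twins} with
$\varsigma=-1$. On two chains with modes $a_{i,+}$ and $a_{i,-}$, consider the
hopping matrices $bJ\oplus bJ$ and $bJ\oplus b'J'$. Declare the physical modes to be
$a_{i,\pm}$ for $i>l$, and
\[
a_{i,1}=\frac{a_{i,+}+a_{i,-}}{\sqrt2},\qquad
a_{i,2}=\frac{a_{i,+}-a_{i,-}}{\sqrt2}\qquad\text{for }i\le l .
\]
Let $o=(0,1)$ and $o'=(0,2)$. The hopping amplitude between $(i,1)$ and $(j,2)$ is
zero in the first system and $(b-b')J_{ij}/2$ in the second. The corresponding
nonzero entries of $H'$ have modulus $4\kappa$ for $i=j$ and $\kappa$ for $|i-j|=1$.
All other nonzero off-diagonal entries of $H$ and $H'$ have modulus at least $b/8$,
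and each mode has at most five neighbors. This proves (i) and (ii).

On the modes with $i\le l$, both states have $\Gamma=\Gamma_l\oplus\Gamma_l$, where
$\Gamma_l$ is the leading block of $(e^{bJ}-I)^{-1}$. This matrix is unchanged by the
change of basis, so the two legs are even in a product state there. Every edge
changes $i$ by at most one, which gives (iii).
\end{proof}

\subsection{Local inversion without a condition number}

Fix $H\in\cS(G,\beta)$ and let $A,M$ be as in~\eqref{eq:M}. The matrix $A$ is
supported on $G$ and $\|A\|\le\beta$. Moreover $A=H^{1/2}\hat AH^{-1/2}$, where
$\hat A=2H^{1/2}\sigma H^{1/2}$ is Hermitian with $\|\hat A\|\le\beta$. With
$\varphi(x)=(e^x-1)/x$, which lies in $[e^{-\beta},e^\beta]$ for $|x|\le\beta$, we get
\begin{equation}\label{eq:MH}
M=\varphi(A)H=H^{1/2}\varphi(\hat A)H^{1/2},\qquad
e^{-\beta}H\le M\le e^{2\beta}I .
\end{equation}
Similarly, $e^{zA}=I+2\int_0^zH^{1/2}e^{u\hat A}H^{1/2}\sigma\,du$. Hence
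\begin{equation}\label{eq:prop}
\|e^{zA}\|\le(1+\beta|z|)\,e^{\beta|\re z|}\qquad(z\in\mathbb C).
\end{equation}

Let $\Lambda$ be the inverse of $\Pi_l(2V-\sigma)\Pi_l$ on $\ran\Pi_l$, extended by
zero. This is the local inverse of~\cite{FRS}, and it depends only on the marginal
on $B_l$. As in that work, we express its error through a Schur complement. The
difference is that we use the positivity of the error. This removes the condition
number and gives a decaying factor on each side.

\begin{lem}\label{lem:LI}
The matrix $E=M-\Lambda$ satisfies $0\le E\le M$. For all $r\ge0$ and $\lambda\ge1$,
\[
\|E^{1/2}\Pi_r\|\le e^{\beta+\beta\lambda}\lambda^{r-l}.
\]
\end{lem}

\begin{proof}
Let $\Pi^\perp=I-\Pi_l$. If $\Pi^\perp=0$ then $E=0$. Otherwise, block inversion gives
$E=M\Pi^\perp(\Pi^\perp M\Pi^\perp)^{-1}\Pi^\perp M$, with the inverse taken on
$\ran\Pi^\perp$. Equivalently,
\begin{equation}\label{eq:var}
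\langle v,Ev\rangle=\sup_{0\ne u\in\ran\Pi^\perp}
\frac{|\langle u,Mv\rangle|^2}{\langle u,Mu\rangle}.
\end{equation}
So $0\le E\le M$, and the case $r\ge l$ follows from~\eqref{eq:MH}.

Let $d=l-r\ge1$, $v\in\ran\Pi_r$ and $u\in\ran\Pi^\perp$. Then
$\langle u,A^kHv\rangle=0$ for $k<d$. The tail
$\varphi_d(x)=\sum_{k\ge d}x^k/(k+1)!$ is bounded by $\lambda^{-d}e^{\beta\lambda}$ on
$[-\beta,\beta]$. Using~\eqref{eq:MH} and $\|H\|\le e^\beta$,
\[
|\langle u,Mv\rangle|=|\langle H^{1/2}u,\varphi_d(\hat A)H^{1/2}v\rangle|
\le\lambda^{-d}e^{\beta\lambda}\,e^{\beta}\,\langle u,Mu\rangle^{1/2}\|v\|.
\]
Inserting this in~\eqref{eq:var} completes the proof.
\end{proof}

From now on, primed objects refer to a second Hamiltonian $H'\in\cS(G,\beta)$.

\begin{lem}\label{lem:exp}
Let $\eta=\|\Lambda-\Lambda'\|$. For all $r\ge0$, $\lambda\ge1$ and $z,z'\in\mathbb C$,
\[
\big\|\Pi_re^{zA}(e^A-e^{A'})e^{z'A'}\Pi_r\big\|
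\le4e^{\beta\lambda(4+|z|+|z'|)}\big(\lambda^{2(r-l)}+\eta\big).
\]
\end{lem}

\begin{proof}
By~\eqref{eq:M}, $e^A-e^{A'}=2(E-E'+\Lambda-\Lambda')\sigma$. Expanding the
exponential and using Lemma~\ref{lem:LI},
\[
\|E^{1/2}\sigma e^{z'A'}\Pi_r\|\le\sum_{k\ge0}\frac{(\beta|z'|)^k}{k!}\|E^{1/2}\Pi_{r+k}\|
\le e^{\beta\lambda(2+|z'|)}\lambda^{r-l}.
\]
The same argument for $A^\dagger$ gives
$\|\Pi_re^{zA}E^{1/2}\|\le e^{\beta\lambda(2+|z|)}\lambda^{r-l}$. Both bounds also hold
for $E'$. The remaining term has norm at most $2\eta e^{\beta(|z|+|z'|)}$.
\end{proof}

\begin{rem}\label{rem:tight}
Lemma~\ref{lem:LI} with $\lambda=l$ gives $\|\Pi_0E\Pi_0\|\le(C/l)^{2l}$. This is
tight for the hopping matrix $bJ$ with $m\ge l+2$. Indeed, on the eigenspace
$\sigma=1$ we have $M=(e^{bJ}-I)/2$. The entries of $J$ are nonnegative, so
$(e^{bJ})_{l+1,0}\ge(b/2)^{l+1}/(l+1)!$. Then~\eqref{eq:var} gives
$\|\Pi_0E\Pi_0\|\ge(c/l)^{2l}$.
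\end{rem}

\subsection{Rigidity of almost periodic functions}\label{sec:rigidity}

We now prove the analytic statement that allows us to pass from $e^A-e^{A'}$ to
$A-A'$. It uses the following consequence of the maximum principle, proved in
Appendix~\ref{app:barrier}.

\begin{lem}\label{lem:barrier}
Let $\theta=\frac12e^{-\beta-20}$. Suppose that $\psi$ is subharmonic near the closed
unit disc, that $\psi(z)\le\beta|\re z|$ on this disc, and that $\psi(iy)\le-2\pi y$
for $0\le y\le1$. Then $\psi(z)\le-4\theta$ for $|z|\le\theta$.
\end{lem}

For $\lambda\ge3$ define
\begin{equation}\label{eq:T}
n_\lambda=2\big\lceil\sqrt{\log\lambda}\,\big\rceil,\qquad
T=T(\lambda)=9\,(e/\theta)^{n_\lambda}\log\lambda .
\end{equation}
The function $T$ is nondecreasing, tends to infinity, and satisfies
$T(\lambda)\le e^{C\sqrt{\log\lambda}}$.

\begin{prop}\label{prop:rigid}
Let $\lambda$ be sufficiently large in terms of $\beta$, and put $\xi=e^{-\lambda T^3}$.
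Let $F$ be an entire function on $\mathbb C^2$ such that
\begin{enumerate}
\item[(a)] $|F(s,t)|\le\lambda^2e^{\beta\lambda(|s|+|t|)}$ for all $s,t$;
\item[(b)] $|F(s,t)|$ and $|F(t,s)|$ are at most
$\lambda^2e^\beta(1+\beta|s|)e^{\beta|\re s|}$ whenever $|t|\le\lambda^{-2}$;
\item[(c)] $\big|\int_{-1/2}^{1/2}F(s+u,t+u)\,du\big|\le\xi$ whenever $|s|,|t|\le3T$.
\end{enumerate}
Then $|F(0,0)|\le\frac12$.
\end{prop}

\begin{proof}
For $|\tau|\le T$ put
\[
Y_\tau(z)=F(z+\tau,z),\qquad \tilde Y_\tau(z)=F(z,z-\tau)=Y_\tau(z-\tau).
\]
By (c), the entire function $z\mapsto\int_{z-1/2}^{z+1/2}Y_\tau$ is bounded by $\xi$ for
$|z|\le2T$. Together with Cauchy's estimate for its derivative, this gives
\begin{equation}\label{eq:per}
\left|\int_{z-1/2}^{z+1/2}Y_\tau\right|\le\xi,\qquad
\big|Y_\tau(z+\tfrac12)-Y_\tau(z-\tfrac12)\big|\le\xi\qquad(|z|\le T+1).
\end{equation}

\emph{Step 1: Fourier expansions.}
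For an integer $j\ne0$, let $z_j=-i\sgn(j)$ and define the entire function
\[
g_j(\tau)=\int_{z_j-1/2}^{z_j+1/2}Y_\tau(z)\,e^{-2\pi ijz}\,dz .
\]
Define $\tilde g_j$ in the same way from $\tilde Y_\tau$. We claim that, for
$|\tau|\le T$ and real $|u|\le\frac14$,
\begin{equation}\label{eq:fourier}
\Big|Y_\tau(u)-\sum_{j\ne0}g_j(\tau)e^{2\pi iju}\Big|\le2\xi,\qquad
\Big|\tilde Y_\tau(u)-\sum_{j\ne0}\tilde g_j(\tau)e^{2\pi iju}\Big|\le2\xi .
\end{equation}
By the residue theorem, $Y_\tau(u)=\frac1{2i}\oint Y_\tau(z)\cot\pi(z-u)\,dz$, where the
contour bounds the rectangle $|\re z|\le\frac12$, $|\im z|\le1$. On the sides
$\im z=\mp1$ we have
\[
\cot\pi(z-u)=\pm i\Big(1+2\sum_{k\ge1}e^{\mp2\pi ik(z-u)}\Big).
\]
These two sides produce the series in~\eqref{eq:fourier} and a constant term, which is
at most $\xi$ by~\eqref{eq:per}. On the two vertical sides the cotangent takes the
same values and has modulus at most $1$. They therefore contribute at most $\xi$,
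again by~\eqref{eq:per}. The proof for $\tilde Y_\tau$ is the same,
using~\eqref{eq:per} within distance $1$ of $-\tau$.

\emph{Step 2: comparison of the two expansions.}
Let $K_0=\lceil\beta\lambda T\rceil$ and $0<|j|\le K_0$. Put
$I_j(w)=\int_{w-1/2}^{w+1/2}Y_\tau(z)e^{-2\pi ijz}dz$. Then $g_j(\tau)=I_j(z_j)$ and
$\tilde g_j(\tau)=e^{-2\pi ij\tau}I_j(z_j-\tau)$. By~\eqref{eq:per},
$|I_j'(w)|\le\xi e^{2\pi K_0(T+1)}$ for $|w|\le T+1$. Hence, for $|\tau|\le T$,
\begin{equation}\label{eq:compare}
\max\Big\{\big|g_j(\tau)-e^{2\pi ij\tau}\tilde g_j(\tau)\big|,\
\big|\tilde g_j(\tau)-e^{-2\pi ij\tau}g_j(\tau)\big|\Big\}
\le T\xi e^{2\pi K_0(2T+1)}\le e^{-2\pi K_0T}.
\end{equation}
The last inequality holds for large $\lambda$ because $K_0T=O(\lambda T^2)$.

\emph{Step 3: removing frequencies.}
For an integer $0\le K\le K_0$ and $0<S\le T$, call the pair $(K,S)$ \emph{good} if
\[
|g_j(\tau)|,\ |\tilde g_j(\tau)|\le10^{-|j|}\qquad\text{for all }|j|>K,\ |\tau|\le S .
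\]
By (a), both functions are at most $\lambda^2e^{\beta\lambda(T+4)}e^{-2\pi|j|}$ for
$|\tau|\le T$. So $(K_0,T)$ is good when $\lambda$ is large. We claim:
\begin{equation}\label{eq:step}
\text{if $(K,S)$ is good and $\theta S\ge9\log\lambda$, then }
\Big(\Big\lfloor\frac{9K\log\lambda}{\theta S}\Big\rfloor,\ \theta S\Big)\text{ is good.}
\end{equation}

We may assume $K\ge1$. Let $|\tau|\le S$ and let $u$ be real with $|u|\le\lambda^{-2}$.
The frequencies $|j|>K$ contribute at most $\frac29$ to~\eqref{eq:fourier}. By (b) and
$T=\lambda^{o(1)}$, it follows that
\[
\Big|\sum_{0<|j|\le K}g_j(\tau)e^{2\pi iju}\Big|\le\lambda^3e^{\beta|\re\tau|}.
\]
After multiplication by $e^{2\pi iKu}$, this sum is a polynomial of degree at most
$2K$ in $e^{2\pi iu}$. Interpolate it at the points $u_k=k/(K\lambda^2)$, $|k|\le K$,
which satisfy $|e^{2\pi iu_k}-e^{2\pi iu_{k'}}|\ge4|k-k'|/(K\lambda^2)$. By Lagrange's
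formula, each coefficient is at most the largest value at these points times
\[
\sum_{|k|\le K}\frac{2^{2K}(K\lambda^2/4)^{2K}}{(K+k)!\,(K-k)!}
=\frac{(K\lambda^2)^{2K}}{(2K)!}\le\lambda^{5K}.
\]
The same reasoning applies to $\tilde g_j$, using the other half of (b). Thus
\begin{equation}\label{eq:coef}
|g_j(\tau)|,\ |\tilde g_j(\tau)|\le\lambda^{8K}e^{\beta|\re\tau|}
\qquad(0<|j|\le K,\ |\tau|\le S).
\end{equation}
On the segment $\tau=i\sgn(j)y$ with $0\le y\le S$, the bounds~\eqref{eq:compare}
and~\eqref{eq:coef} give $|g_j(\tau)|\le\lambda^{9K}e^{-2\pi|j|y}$. Unless $g_j$ vanishes
identically, Lemma~\ref{lem:barrier} therefore applies to
\[
\psi(z)=\frac{\log|g_j(\sgn(j)Sz)|-9K\log\lambda}{|j|S}.
\]
In either case $|g_j(\tau)|\le\lambda^{9K}e^{-4|j|\theta S}$ for $|\tau|\le\theta S$. The
same bound holds for $\tilde g_j$, which decays along the opposite segment. If
$|j|\theta S\ge9K\log\lambda$, this bound is at most $e^{-3|j|\theta S}\le10^{-|j|}$.
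This proves~\eqref{eq:step}.

\emph{Step 4: iteration.}
Apply~\eqref{eq:step} $n_\lambda$ times, starting from $(K_0,T)$. By~\eqref{eq:T}, each
application has $\theta S\ge9e^{n_\lambda}\log\lambda$, so it divides $K$ by at least
$e^{n_\lambda}$. For large $\lambda$ we have $K_0e^{-n_\lambda^2}\le K_0\lambda^{-4}<1$.
We thus reach a good pair with $K=0$. Now~\eqref{eq:fourier} at $\tau=u=0$ gives
$|F(0,0)|\le\frac29+2\xi\le\frac12$.
\end{proof}

\subsection{Hamiltonian learning from one ball}\label{sec:upper}

The next proof controls the error near a vertex in terms of the error slightly
farther away. A related idea drives the iterative refinement in~\cite{CAN}.

\begin{thm}[Local stability]\label{thm:upper}
For every $\beta>0$ there are $C,l_0$ such that, for every graph $G$, all
$H,H'\in\cS(G,\beta)$ and all $l\ge l_0$,
\[
\|(H-H')\Pi_0\|\le e^{-2l\log l+Cl\sqrt{\log l}}+e^{2l}\,\|\Lambda-\Lambda'\| .
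\]
\end{thm}

\begin{proof}
Put $D=A-A'$, $\eta=\|\Lambda-\Lambda'\|$ and
\[
\eps_r:=2\|(H-H')\Pi_r\|=\|D\Pi_r\|=\|\Pi_rD\| .
\]
We may assume $\eps_0>0$. Let $\lambda$ be large enough for
Proposition~\ref{prop:rigid}. Since $\eps_r\le2\beta$, some $r\ge0$ maximizes
$\lambda^{-2r}\eps_r$. For this $r$,
\begin{equation}\label{eq:growth}
\eps_0\le\lambda^{-2r}\eps_r,\qquad \eps_{r+k}\le\lambda^{2k}\eps_r\quad(k\ge0).
\end{equation}
Choose a unit vector $v\in\ran\Pi_r$ with $\|Dv\|=\eps_r$, and put $w=Dv/\eps_r$.
Because $D$ is supported on $G$, we have $w\in\ran\Pi_{r+1}$. The entire function
\[
F(s,t)=\eps_r^{-1}\langle w,e^{sA}De^{-tA'}v\rangle
\]
has $F(0,0)=1$. We check that it satisfies (a) and (b) of Proposition~\ref{prop:rigid}.

For integers $j,k\ge0$, the supports of the vectors and~\eqref{eq:growth} give
\[
|\langle w,A^jD(A')^kv\rangle|\le\beta^{j+k}\min(\eps_{r+1+j},\eps_{r+k})
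\le\eps_r\lambda^2(\beta\lambda)^{j+k}.
\]
Summing the Taylor series proves (a). In the same way,
\[
\|De^{-tA'}v\|\le\eps_re^{\beta\lambda^2|t|},\qquad
\|\Pi_{r+1}e^{tA}D\|\le\lambda^2\eps_re^{\beta\lambda^2|t|}.
\]
Bounding the other exponential in $F$ by~\eqref{eq:prop} proves (b).

Since $F(0,0)=1$, condition (c) must fail. On the other hand, $e^{uA}De^{-uA'}$ is the
derivative of $e^{uA}e^{-uA'}$, so
\[
\int_{-1/2}^{1/2}F(s+u,t+u)\,du
=\eps_r^{-1}\big\langle w,e^{(s-1/2)A}(e^A-e^{A'})e^{-(t+1/2)A'}v\big\rangle .
\]
Lemma~\ref{lem:exp} at radius $r+1$ now yields
\[
e^{-\lambda T^3}<4\eps_r^{-1}e^{\beta\lambda(6T+5)}\big(\lambda^{2(r+1-l)}+\eta\big).
\]
For large $\lambda$ we have $4e^{\beta\lambda(6T+5)}\le e^{\lambda T^3}$.
With~\eqref{eq:growth}, we conclude that
\[
\eps_0\le e^{2\lambda T^3}\big(\lambda^{2-2l}+\eta\big).
\]
Finally take $\lambda=l/T(l)^3$, which tends to infinity with $l$. Then
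$\lambda T(\lambda)^3\le l$ and $\log\lambda\ge\log l-C\sqrt{\log l}$, and the claim
follows.
\end{proof}

Equal marginals have $\Lambda=\Lambda'$, so this proves the upper bound
in~\eqref{eq:main}. For fixed $\alpha>0$, the solution of
$(\alpha+o(1))\,l\log l=\log(1/\eps)$ is $l=(1/\alpha+o(1))L_\eps$. This completes the
proof of Theorem~\ref{thm:main}.

\begin{cor}[Finite samples]\label{cor:samples}
Fix $\beta$ and $\Delta$, and let $G$ be a known graph of degree at most $\Delta-1$.
For small $\eps$ and $0<\delta\le\frac12$, there is a protocol that performs
heterodyne measurements on $B_l$ in $N$ copies, where
\[
l=\left(\tfrac12+o(1)\right)L_\eps,\qquad N=\eps^{-2-o(1)}\log(1/\delta),
\]
with the following guarantee. For every $H\in\cS(G,\beta)$ and every displacement, its
output $\hat H$ satisfies $\|(\hat H-H)\Pi_0\|\le\eps$ with probability at least
$1-\delta$.
\end{cor}

\begin{proof}
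Choose $l=(\frac12+o(1))L_\eps$ so that the first term in Theorem~\ref{thm:upper} is
at most $\eps/2$, and put $\zeta=\eps\,e^{-2l-4\beta}/24$. All matrices below are
restricted to $\ran\Pi_l$. The heterodyne outcomes are normal with covariance
$\Sigma=V+I/2$. Taking differences of pairs of outcomes, divided by $\sqrt2$, removes
the mean. By the standard bound for Gaussian sample covariance
matrices~\cite[Theorem~6.1]{Wai}, $O((|B_l|+\log(1/\delta))/\zeta^2)$ samples give an
estimate $\hat\Sigma$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:cov}
(1-\zeta)\Sigma\le\hat\Sigma\le(1+\zeta)\Sigma .
\end{equation}
Since $|B_l|\le\Delta^l$ and $e^{O(l)}=\eps^{-o(1)}$, this is the stated number of copies.

Output any $H'\in\cS(G,\beta)$ whose covariance $\Sigma'$ satisfies~\eqref{eq:cov} in
place of $\Sigma$. On the event~\eqref{eq:cov}, such an $H'$ exists and
$\pm(\Sigma-\Sigma')\le\zeta(\Sigma+\Sigma')$. Put $W=\Lambda^{-1}=2V-\sigma$. Since
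$\|\Lambda\|\le\|M\|\le e^{2\beta}$, we have $2\Sigma\le W+2I\le3e^{2\beta}W$, and
likewise for $W'$. Hence
\[
\pm(W-W')\le\zeta_1(W+W'),\qquad\zeta_1:=3e^{2\beta}\zeta\le\tfrac12 .
\]
So $W\le(1+4\zeta_1)W'$ and $W'\le(1+4\zeta_1)W$. Inverting these inequalities gives
$\|\Lambda-\Lambda'\|\le4\zeta_1e^{2\beta}=\eps e^{-2l}/2$.
Theorem~\ref{thm:upper} completes the proof.
\end{proof}

\subsection{Thermometry and the plug-in estimator}\label{sec:further}

The two chains in Theorem~\ref{thm:twins} differ on the ball only by their
temperature. For examples of this kind the exponent $4$ cannot be improved.

\begin{prop}[Thermometry]\label{prop:thermo}
Fix a compact interval $\mathcal I\subset(0,\infty)$. Let $J,J'$ be any real symmetric
matrices supported on a graph $G$, with spectra in $\mathcal I$ and $J\Pi_l=J'\Pi_l$,
where $l\ge1$. Let $b,b'\in\mathcal I$. If the Gibbs states with hopping matrices $bJ$
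and $b'J'$ agree on $B_l$, then $|b-b'|\le(C/l)^{4l}$.
\end{prop}

\begin{proof}
Let $\nu,\nu'$ be the spectral measures of $J,J'$ in the vector $e_o$, and put
$f_b(x)=(e^{bx}-1)^{-1}$. For $k\le l$, the vectors $J^ke_o$ and $(J')^ke_o$ coincide
and are supported in $B_l$. Taking their inner products, and the matrix elements of
$\Gamma$ between them, gives
\[
\int p\,d\nu=\int p\,d\nu',\qquad\int qf_b\,d\nu=\int qf_{b'}\,d\nu'
\qquad(\deg p,\deg q\le n:=2l).
\]
We use the Pad\'e polynomial
$P(u)=\sum_{k=0}^n\frac{(2n-k)!\,n!}{(2n)!\,k!\,(n-k)!}u^k$ and its classical remainder
formula~\cite{BG},
\[
e^uP(-u)-P(u)=\frac{(-1)^nu^{2n+1}}{(2n)!}\int_0^1t^n(1-t)^ne^{tu}\,dt .
\]
Take $q(x)=P(bx)-P(-bx)$ and $p(x)=P(-bx)$. On $\mathcal I$ we have $q(x)\ge bx$ and
\[
|qf_b-p|=f_b(x)\,\big|P(bx)-e^{bx}P(-bx)\big|\le(C/n)^{2n}.
\]
The function $f_b-f_{b'}$ has constant sign on $\mathcal I$ and modulus at least
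$c|b-b'|$. Therefore
\[
c|b-b'|\le\left|\int q(f_b-f_{b'})\,d\nu'\right|
=\left|\int(qf_b-p)\,d(\nu'-\nu)\right|\le2(C/n)^{2n}.\qedhere
\]
\end{proof}

Together with Theorem~\ref{thm:twins}, this shows that for $\mathcal I\supseteq[1,3]$
the radius needed to determine the inverse temperature to precision $\eps$ is
$(\frac14+o(1))L_\eps$.

We end with the estimator that outputs the Hamiltonian of the observed marginal. For a
passive state its hopping matrix is $h^{(l)}=\log(I+\Gamma_l^{-1})$, where $\Gamma_l$
is the restriction of $\Gamma$ to $B_l$.

\begin{prop}[The plug-in estimator]\label{prop:plugin}
Let $h=bJ$ with $J$ as in~\eqref{eq:J}, and let $1\le l\le m-2$. Then
$h_{00}-h^{(l)}_{00}\ge c^{\,l}$ for some $c=c(b)>0$.
\end{prop}

\begin{proof}
We have $\Gamma\ge\gamma I$ with $\gamma=(e^{3b}-1)^{-1}$. For $s\in[0,1]$, put
$v_s=(\Gamma+s)^{-1}e_0$ and $w_s=(\Gamma_l+s)^{-1}e_0$, the latter extended by zero.
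Let $g(s)=\langle e_{l+1},v_s\rangle$. Expanding the quadratic form shows that
\[
\langle e_0,v_s-w_s\rangle=\langle v_s-w_s,(\Gamma+s)(v_s-w_s)\rangle\ge\gamma|g(s)|^2 .
\]
Since $\log(1+1/y)=\int_0^1(y+s)^{-1}ds$, we obtain
$h_{00}-h^{(l)}_{00}\ge\gamma\int_0^1|g(s)|^2ds$.

The function $g$ extends holomorphically to the half-plane $\re s>-\gamma/2$, where
$|g|\le2/\gamma$. Its $l$-th Taylor coefficient at $0$ has modulus
\[
\langle e_{l+1},(e^{bJ}-I)^{l+1}e_0\rangle\ge(b/2)^{l+1},
\]
because $J$ has nonnegative entries. By Cauchy's estimate,
$\max_{|s|=\gamma/4}|g|\ge c^{\,l}$. On this circle, the harmonic measure of $[0,1]$ in
the slit half-plane is bounded below by a positive constant. The two-constants
theorem~\cite{Ran} then gives $\max_{[0,1]}|g|\ge c^{\,l}$, with a smaller $c$. Finally
$|g'|\le\gamma^{-2}$ on $[0,1]$, so $\int_0^1|g|^2\ge c^{\,l}$ after decreasing $c$ once
more.
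\end{proof}

\appendix

\section{A lower bound for exponential polynomials}\label{app:hermite}

\begin{proof}[Proof of Lemma~\ref{lem:hermite}]
Normalize $\|P\|_\infty+\|Q\|_\infty=1$. Put $\Phi(z)=P(z)e^{\omega z}+Q(z)$ and
$\Phi_*=\max_{|z|\le2}|\Phi(z)|$. We first bound $\Phi_*$ from below, and then pass from
the disc to the measure $\mu$.

Differentiating $n+1$ times removes $Q$ and gives
$\Phi^{(n+1)}=e^{\omega z}\tilde P$, where $\tilde P=(\partial+\omega)^{n+1}P$. By
Cauchy's estimate, $|\tilde P|\le e^\omega(n+1)!\,\Phi_*$ on the unit disc. Each
coefficient of $\tilde P$ obeys the same bound. On polynomials of degree at most $n$ we
can invert the operator:
\[
P=\sum_{k=0}^n(-1)^k\binom{n+k}{k}\omega^{-n-1-k}\,\partial^k\tilde P .
\]
Each $\partial^k$ multiplies the sum of the moduli of the coefficients by at most $n!$.
Hence $\|P\|_\infty\le C^n(n!)^2\Phi_*$. Also
$\|Q\|_\infty\le\Phi_*+e^\omega\|P\|_\infty$. With the normalization, this gives
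\begin{equation}\label{eq:disc}
\Phi_*\ge C^{-n}n^{-2n}.
\end{equation}

Bernstein's inequality bounds a polynomial $p$ of degree $k$ at a point $z$ by
$\max_\pm|z\pm\sqrt{z^2-1}|^k\,\|p\|_\infty$. For $|z|\le2$ this is at most
$5^k\|p\|_\infty$. Let $\Phi_1$ be obtained from $\Phi$ by replacing $e^{\omega z}$ with
its Taylor polynomial of degree $4n-1$. Then $\deg\Phi_1<5n$, and for $|z|\le2$,
\begin{equation}\label{eq:trunc}
|\Phi(z)-\Phi_1(z)|\le5^n\,\frac{(2\omega)^{4n}e^{2\omega}}{(4n)!}\le C^nn^{-4n}.
\end{equation}
Since $m\ge5n$, we have the polynomial identity
$\Phi_1=\sum_{k<5n}U_k\int\Phi_1U_k\,d\mu$. Using $\|U_k\|_\infty=k+1$, we get
\[
\max_{|z|\le2}|\Phi_1|\le5^{5n}\|\Phi_1\|_\infty\le5^{5n}(5n)^3\,\|\Phi_1\|_{L^1(\mu)} .
\]
Combining this with~\eqref{eq:disc} and~\eqref{eq:trunc} yields
$\|\Phi\|_{L^1(\mu)}\ge C^{-n}n^{-2n}-C^nn^{-4n}$. For large $n$ this is at least
$(c/n)^{2n}$.
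\end{proof}

\section{A harmonic barrier}\label{app:barrier}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Write $z=x+iy$. On the right half of the unit disc, consider
\[
\Psi(z)=2x\log|z|-2y\arg z-\pi y+2\pi(y^2-x^2)+(\beta+4\pi)x .
\]
Its first two terms equal $2\re(z\log z)$, so $\Psi$ is harmonic and extends
continuously to the boundary. On the imaginary axis,
\[
\Psi(iy)=-2\pi\max(y,0)+2\pi y^2\ge\psi(iy).
\]
On the semicircle we have $-2y\arg z-\pi y\ge-2\pi$ and $y^2-x^2\ge1-2x$. Hence
$\Psi\ge\beta x\ge\psi$ there. By the maximum principle, $\psi\le\Psi$ on the half-disc.

Now let $\varrho=2\theta=e^{-\beta-20}$. For $x\ge0$,
\[
-2y\arg z-\pi y\le2|y|\big(\tfrac\pi2-|\arg z|\big)\le2x .
\]
On the right half of the circle $|z|=\varrho$, this gives
\[
\psi(z)\le(2\log\varrho+2+\beta+4\pi)\,x+2\pi\varrho^2\le-25|x|+2\pi\varrho^2 .
\]
The hypotheses are invariant under $z\mapsto-\bar z$, so the last bound holds on the
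whole circle. For $|z|\le\varrho/2$, the Poisson kernel of this circle is at least
$\frac13$ relative to normalized arc length. The mean of $|x|$ on the circle is
$2\varrho/\pi$. Therefore
\[
\psi(z)\le-\frac{50}{3\pi}\varrho+2\pi\varrho^2\le-4\theta .\qedhere
\]
\end{proof}

\end{document}
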